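\documentclass[pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,physics,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\id}{\mathbb{I}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\st}[1]{\|#1\|_{\mathrm{st}}}

\begin{document}

\title{Powers of two and the non-Clifford cost of estimating nonlinear functions of quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The purity $\tr(\rho^2)$ of an $n$-qubit state can be measured with Clifford gates, whereas the standard circuits for a higher moment $\tr(\rho^m)$ use a number of non-Clifford gates proportional to $n$. We prove that this cost can be avoided if and only if $m$ is a power of two. For such $m$, the generalized swap test and the hybrid shadow built on it can be sampled exactly with $\log_2m-1$ Toffoli gates, for any $n$. A sampling overhead of $m^2/4$ removes these gates from moment estimation altogether. For every other $m$, reaching a sufficiently small inverse-polynomial error with polynomially many copies takes $\Omega(n)$ $T$ gates, even with unlimited quantum memory and feedforward. For these $m$ and a fixed number $t\ge m/2$ of replicas, we also determine the sample complexity of stabilizer protocols, which is $2^{n/2}$ up to a factor $n^2$.
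\end{abstract}

\maketitle

The moments $P_m=\tr(\rho^m)$ and the functions $o_m=\tr(O\rho^m)$ underlie measurements of entanglement entropy \cite{Islam} and purification-based error mitigation \cite{Huggins,Koczor}. They are obtained by interfering $m$ copies of $\rho$ in the generalized swap test \cite{Ekert}. For $m=2$ a Bell measurement is enough \cite{Garcia}, and this is a Clifford circuit. For $m\ge3$ the test calls for $n(m-1)$ controlled swaps. These are non-Clifford gates, the expensive resource on an error-corrected processor.

How much coherent power do the higher moments really need? Zhou and Liu \cite{ZL} raised this question with their hybrid framework, which combines swap tests on a few copies with randomized measurements. The required \emph{number of copies} is now well understood. Ye, Liu and Deng \cite{YLD}, extending Ref.~\cite{CCHL}, showed that $P_m$ takes $\Omega(2^{n/2})$ samples unless $m$ copies are measured together, and Liu \cite{Liu26} found the optimal single-copy exponents. These bounds treat any joint measurement as free, so they say nothing once $m$ copies are available. As for the \emph{gates}, the test can be run in constant depth \cite{Quek}, its last layer can be replaced by Bell measurements \cite{Araki}, and shadows of $\rho^2$ have an adaptive Clifford circuit \cite{AFRS}. For $m\ge3$ the non-Clifford count in these constructions stays proportional to $n$, which is unavoidable if the controlled shift is implemented as a unitary \cite{KL}.

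Here we show that the dividing line is not between $m=2$ and $m\ge3$. For each fixed $m\ge2$,
\begin{quote}
$P_m$ can be estimated to error $\epsilon$ with $\mathrm{poly}(n,1/\epsilon)$ copies and $o(n)$ $T$ gates if and only if $m$ is a power of two.
\end{quote}
Thus $P_4$ and $P_8$ need no non-Clifford gate, while $P_3$ and $P_6$ need linearly many, however large the quantum memory is. Throughout, $\rho$ is an $n$-qubit state, $d=2^n$, and logarithms are to base two. We call the integers $1,2,4,8,\dots$ \emph{dyadic}.

\emph{Swap test and stabilizer operations}.---We first recall the circuit of Ref.~\cite{ZL}. Let $S_t\ket{x_1,\dots,x_t}=\ket{x_2,\dots,x_t,x_1}$ be the cyclic shift of $t$ registers, and let $\mathrm{CS}_t$ be its controlled version. One applies $\mathrm{CS}_t$ to $\ketbra{+}\otimes\rho^{\otimes t}$ and measures the control in the $X$ basis, with result $b_c$. One also measures the last register after a random Clifford unitary $U$, with result $\mb b$. Then
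\begin{equation}\label{eq:hybrid}
\sum_{b_c}(-1)^{b_c}\Pr(b_c,\mb b\,|\,U)=\bra{\mb b}U\rho^tU^\dagger\ket{\mb b},
\end{equation}
so the signed data form a classical shadow \cite{HKP} of $\rho^t$. The statistics do not change if $U$ is applied to every copy at the start and all registers are measured at the end. The task is therefore to sample $\mathrm{CS}_t$ followed by a complete computational-basis measurement of the data.

By \emph{stabilizer operations} we mean Clifford gates, ancillas in $\ket0$, computational-basis measurements, classical randomness and feedforward. Classical computation is free, and gate counts are worst-case over runs. A Toffoli gate costs four $T$ gates \cite{Jones}. An estimator must reach additive error $\epsilon$ with probability $2/3$ on every state. A \emph{$t$-replica protocol} measures $t$ fresh copies in each round and keeps only classical information between rounds.

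\emph{Hybrid shadows with few non-Clifford gates}.---A parity of the data that is invariant under the shift can be measured \emph{before} $\mathrm{CS}_t$. Once it is known, further parities become invariant. For $t=4$, one first measures $u=x_1+x_2+x_3+x_4\in\F^n$. The shift changes $x_1+x_3$ by the known string $u$, so $x_1+x_3$ can next be measured modulo $u$, and so on. For $t=2$ this is the parity check of Ref.~\cite{AFRS}; see also the four-copy circuit of Ref.~\cite{PRVD}.

The process succeeds for every dyadic $t$, because then $(S_t+1)^t=0$ as a linear map over $\F$. It ends with only $r\le t-1$ unmeasured qubits, on which the shift acts as
\begin{equation}\label{eq:chain}
g:(y_1,y_2,\dots,y_r)\mapsto(y_1+1,\;y_2+y_1,\;\dots,\;y_r+y_{r-1}).
\end{equation}
One Toffoli gate cuts this chain in the middle, after which the measurements resume. Algorithm~\ref{algo} lists the steps. It stores an affine space $\mc A$ that supports the data and a map $g$ whose controlled version remains to be applied.

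\begin{algorithm}[H]
\caption{Compressed swap test}\label{algo}
\begin{algorithmic}[1]
\Require A control qubit and $t$ registers of $n$ qubits.
\Ensure The result $b_c$ for the control and $\mb y\in\F^{nt}$ for the data.
\State Set $\mc A=\F^{nt}$. If $t$ is dyadic, set $g=S_t$. Otherwise write $S_t=g\circ\phi$ with $(g+1)^t=0$ as in Appendix~\ref{ap:alg}, and apply controlled-$\phi$.
\State While some parity is invariant under $g$ and not constant on $\mc A$, measure it and restrict $\mc A$ and $g$ to the result.
\State Choose coordinates on $\mc A$ in which $g$ has the form of Eq.~\eqref{eq:chain}. If $r\le1$, apply controlled-$g$, measure all qubits and stop.
\State Let $s=\lceil(r+1)/2\rceil$. Conditioned on the control qubit, add $y_{s-1}$ to each of $y_s,\dots,y_r$.
\State Delete the term $y_{s-1}$ from the $s$-th entry of $g$, and return to line 2.
\end{algorithmic}
\end{algorithm}

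\begin{theorem}\label{th:upper}
Let $t\ge2$. Consider $\mathrm{CS}_t$ followed by an $X$ or $Y$ measurement of the control and a computational-basis measurement of the data. For every input state, Algorithm~\ref{algo} samples the result $(b_c,\mb y)$ exactly. It uses $\mathrm{poly}(nt)$ stabilizer operations and at most
\begin{equation}
\tau(n,t)=\begin{cases}\log t-1,& t\text{ dyadic},\\ n+\lceil\log t\rceil-1,&\text{otherwise}\end{cases}
\end{equation}
Toffoli gates.

Furthermore, a version with no non-Clifford gate outputs $(b_c,\mb y)$ and a weight $1\le w\le2^{\tau(n,t)}$ such that, for every function $f$, the mean of $w(-1)^{b_c}f(\mb y)$ equals the mean of $(-1)^{b_c}f(\mb y)$ in the exact circuit.
\end{theorem}

Since the first version is exact, all variance bounds for the hybrid shadows of Ref.~\cite{ZL} carry over. For dyadic $m$ the second version has $w\le m/2$, so it estimates $P_m$ in $\mc O(m^2/\epsilon^2)$ runs. Controlled Pauli operators are Clifford gates, so the theorem also covers $\tr(O_1\rho_1\cdots O_m\rho_m)$ for Pauli $O_i$. All proofs are in the appendices.

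\emph{Limits for the moment estimation}.---For non-dyadic orders, Theorem~\ref{th:upper} still spends $n$ Toffoli gates. Our main result is that no protocol avoids a linear cost.

\begin{theorem}\label{th:main}
Fix a non-dyadic $m$ and let $n$ be large enough. Suppose a protocol estimates $P_m$ to error $n^{-7m}$ from $N\ge n$ copies, using stabilizer operations, unlimited quantum memory, and $k$ $T$ gates in total. Then
\begin{equation}\label{eq:main}
k\ \ge\ \frac{n\log n}{2\log N}-11\log N .
\end{equation}
In particular, $N=\mathrm{poly}(n)$ forces $k=\Omega(n)$, and $k=0$ forces $N=2^{\Omega(\sqrt{n\log n})}$.
\end{theorem}

Theorems~\ref{th:upper} and~\ref{th:main} give the equivalence stated in the introduction. Since $|P_3(p)-P_3(p')|\le3\|p-p'\|_\infty$ for spectra $p$ and $p'$, Eq.~\eqref{eq:main} also applies to learning the spectrum to error $n^{-21}/3$ in each eigenvalue.

The proof has two parts. First, a stabilizer measurement detects a permutation with a non-dyadic cycle only with bias $1/d$. Such a permutation acts on Pauli labels with an eigenvalue other than one, and every attempt to follow its eigenspace risks destroying the signal. Related limits of stabilizer measurements are known in state discrimination \cite{Kwon,Gaps}; Ref.~\cite{Gaps} also follows the overlap of a code with its Clifford image along a measurement tree.

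Second, the unknown copies are themselves non-stabilizer states, so some of them might supply the resource needed to measure the others. To exclude this, we mix the hard state with white noise, so that only a sparse random set of copies carries a signal. Monogamy of entanglement and the Park--Pham theorem \cite{PP} then show that each such copy lies in a small cluster that communicates only classically with the rest.

With a fixed number of replicas, the bound holds at constant error and is nearly tight.

\begin{theorem}\label{th:fixed}
Fix $m\ge3$ and $t$. Assume that $m$ is not dyadic, or that no feedforward is allowed inside a round. There is $\epsilon_0(m,t)>0$ such that any $t$-replica protocol with $k$ $T$ gates per round needs
\begin{equation}
N=\Omega\big(\min\{2^{n/2},\,2^{n-k/2}\}\big)
\end{equation}
copies to estimate $P_m$ to error $\epsilon_0$.
\end{theorem}

\begin{prop}\label{prop:match}
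For fixed $m\ge2$ and $\epsilon>0$, a $\lceil m/2\rceil$-replica protocol with only stabilizer operations estimates $P_m$ from $\mc O(n^2\sqrt d)$ copies.
\end{prop}

Proposition~\ref{prop:match} patches two lower-degree measurements together by counting collisions, as in Ref.~\cite{ZL}. The new step is to twist each shift into a single cycle of qubits, which Theorem~\ref{th:upper} makes cheap. For non-dyadic $m$ and fixed $t\ge m$, the first $n$ $T$ gates per round therefore save at most a factor $\mc O(n^2)$ in samples. The $T$ count per round needed for $2^{o(n)}$ samples lies between $(2-o(1))n$ and $(4+o(1))n$. Table~\ref{tab} collects the results without $T$ gates.

\begin{table}[htb]
\begin{tabular}{|c|c|c|c|}\hline
$m$ & No feedforward & Feedforward & Unlimited memory\\\hline
$2$ & $\mc O(1)$ \cite{Garcia} & $\mc O(1)$ & $\mathrm{poly}(n)$\\\hline
$4,8,16,\dots$ & $\Omega(\sqrt d)$ & $\mc O(1)$ & $\mathrm{poly}(n)$\\\hline
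non-dyadic & $\Omega(\sqrt d)$ & $\Omega(\sqrt d)$, $\mc O(n^2\sqrt d)$ & $2^{\Omega(\sqrt{n\log n})}$\\\hline
\end{tabular}
\caption{Copies needed to estimate $P_m$ with stabilizer operations. The two middle columns refer to a fixed number $t\ge m$ of replicas and a small constant error. The last column refers to error $n^{-7m}$.}\label{tab}
\end{table}

The error in these lower bounds has to shrink as the memory grows. To see this, note that nonincreasing nonnegative sequences with sum at most one form a compact set in the sup norm, on which $P_2,P_3,\dots$ are continuous. The dyadic moments separate its points: if $p_i>p_i'$ is the first difference, then $P_M(p)-P_M(p')\ge p_i^M-(p_i')^{M-1}>0$ for large $M$. By compactness, finitely many dyadic moments, known to finite precision, determine $P_m$ to any given constant error.

\emph{Application in quantum error mitigation}.---Virtual distillation uses $o_t/P_t$ in place of the expectation value in the dominant eigenvector. Its bias decays as $(\lambda_2/\lambda_1)^t$, where $\lambda_1>\lambda_2$ are the two largest eigenvalues \cite{Huggins,Koczor}. By Theorem~\ref{th:upper}, $j$ Toffoli gates per run reach the order $t=2^{j+1}$, so the bias falls doubly exponentially in $j$. For $100$ qubits at fourth order, one Toffoli gate replaces $300$ controlled swaps.

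The Toffoli-free version is compatible with Pauli shadows. For a Pauli observable on $\ell$ qubits, the single-shot estimate is nonzero with probability $3^{-\ell}$ and has modulus at most $3^\ell w$. For dyadic $t$ its variance is thus at most $3^\ell t^2/4$. These savings are paid for with additional Clifford gates and mid-circuit measurements.

\emph{Concluding remarks}.---A moment can be estimated efficiently without non-Clifford gates exactly when its cyclic shift is unipotent over $\F$. Some quantitative questions remain. We do not know whether the bound $2^{\Omega(\sqrt{n\log n})}$ for unlimited memory can be raised to $2^{\Omega(n)}$, or whether $\log t-1$ Toffoli gates are optimal for exact sampling. We have not optimized the exponent $7m$. For qudits of prime dimension, we expect the powers of that prime to play the same role.

\appendix
\bigskip
Appendix~\ref{ap:alg} proves Theorem~\ref{th:upper}. Appendix~\ref{ap:perm} bounds the response of stabilizer measurements to permutations. Appendix~\ref{ap:fixed} constructs the hard states and proves Theorem~\ref{th:fixed}. Appendix~\ref{ap:memory} proves Theorem~\ref{th:main}, and Appendix~\ref{ap:match} proves Proposition~\ref{prop:match}.

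\section{The compressed swap test}\label{ap:alg}

\subsection{Proof of Theorem~\ref{th:upper}: exact sampling}

Let $g$ be an affine bijection of an affine space $\mc A$ over $\F$. Write $1+\nu$ for its linear part on the direction space $\mc A_0$, and set $\delta(x)=g(x)+x\in\mc A_0$. Then $\delta(x+y)=\delta(x)+\nu y$. We say that $g$ has \emph{height at most $h$} if $\nu^{h-1}\delta(x)=0$ for all $x\in\mc A$. This implies $\nu^h=0$.

\emph{Line 1.} For dyadic $t$ we have $(S_t+1)^t=S_t^t+1=0$, so $S_t$ has height at most $t$.

For other $t$, consider the $t$ bits at one qubit position. After relabelling, $S_t$ acts on them as the companion matrix of $z^t+1$. Let $g$ be the companion matrix of $(z+1)^t$, which has height at most $t$. Indexing bits from $0$ to $t-1$, we have $gx=S_tx+x_{t-1}c$, where $c$ lists the coefficients of $(z+1)^t+z^t+1$. Since $c_0=0$, the map $\phi=S_t^{-1}g$ adds the bit $x_{t-1}$ to some of the other bits. Hence $\phi^2=1$ and $S_t=g\circ\phi$. A controlled fan-out of this kind is one Toffoli gate conjugated by CNOTs. The $n$ positions cost $n$ Toffoli gates.

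\emph{Line 2.} The measurement of an invariant parity commutes with controlled-$g$ and with the final measurements, so it does not affect the output distribution. It lowers $\dim\mc A$ and does not increase the height.

\emph{Line 3.} A parity is invariant exactly when it vanishes on $\delta(\mc A)$. When line 2 ends, $\delta(\mc A)$ therefore spans $\mc A_0$. For any $x_0\in\mc A$ this gives $\mc A_0=\langle\delta(x_0)\rangle+\nu\mc A_0$. Iterating and using $\nu^h=0$, we find that the vectors $e_j=\nu^{j-1}\delta(x_0)$ span $\mc A_0$. The nonzero ones, $e_1,\dots,e_r$, are independent because $\nu$ is nilpotent, and $r\le h-1$.

In the coordinates $x=x_0+\sum_jy_je_j$, the map $g$ is given by Eq.~\eqref{eq:chain}. The change of coordinates uses only CNOT and $X$ gates. If $r\le1$, controlled-$g$ is a CNOT or the identity.

\emph{Lines 4 and 5.} Now $r\ge2$, so $2\le s\le r$. Let $g'$ be the modified map, with linear part $1+\nu'$, and let $\phi(y)=y+y_{s-1}(e_s+\dots+e_r)$. Since $(1+\nu')(e_s+\dots+e_r)=e_s$, we have $g=g'\circ\phi$. Controlled-$\phi$ costs one Toffoli gate, after which controlled-$g'$ remains.

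The map $\nu'$ has the two chains $e_1,\dots,e_{s-1}$ and $e_s,\dots,e_r$, of lengths $s-1$ and $r-s+1\le s$. Also $g'(y)+y=e_1+\nu'y$. Hence $g'$ has height at most $s\le\lceil h/2\rceil$.

The algorithm stops once the height is at most two, which takes at most $\lceil\log t\rceil-1$ such steps. All choices are computed by linear algebra. \qed

\subsection{Proof of Theorem~\ref{th:upper}: removing the Toffoli gates}

Every Toffoli gate above is a CNOT on two data qubits, conditioned on the control qubit. We use the identity
\begin{equation}
\mathrm{CNOT}=\tfrac12(\id+Z_1+X_2-Z_1X_2)
\end{equation}
and replace this CNOT by a uniformly random one of the four signed Pauli operators. The resulting controlled gate is Clifford. It keeps the data in $\mc A$, so the algorithm continues as before.

All operations before the last measurement are block diagonal in the computational basis of the control. The off-diagonal blocks of the state therefore evolve separately, and they determine the mean of $(-1)^{b_c}f(\mb y)$. On these blocks the CNOT acts from one side only, so the average of its replacement is exactly one half of it. Taking $w=2^j$, where $j$ is the number of replacements along the measurement record, restores the mean. \qed

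We record one property for Appendix~\ref{ap:match}. Fix the value of the control and the random Pauli choices. Each gate then permutes the strings of the current $\mc A$ up to signs, so the map from input strings to $\mb y$ is a bijection. Consequently the distribution of $\mb y$ is a mixture of permutations of the computational-basis distribution of the data, whenever control and data start in a product state.

\section{Stabilizer measurements of a permutation}\label{ap:perm}

We label Pauli operators $Q_u$ on $D$ qubits by $u\in\F^{2D}$, with symplectic form $[\cdot,\cdot]$. A \emph{Pauli tree} is an adaptive sequence of $D$ independent, mutually commuting Pauli measurements. At a node $v$, let $L_v$ be the span of the measured labels and $\Pi_v$ the projector onto the observed results. Sibling nodes have the same $L_v$, and the leaves form an orthonormal basis. Define
\begin{equation}
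\st X=\max_{\text{trees}}\ \sum_{\text{leaves }v}|\tr(\Pi_vX)|\ \le\ \|X\|_1 .
\end{equation}
The first lemma combines two standard reductions \cite{BSS,Bennink}.

\begin{lemma}\label{lem:normal}
If a POVM $\{F\}$ is implemented by stabilizer operations and $k$ $T$ gates, then $\sum_F|\tr(FX)|\le2^{k/2}\st X$ for every operator $X$.
\end{lemma}

\begin{proof}
As a channel, the $T$ gate equals $\frac12\mc I+\frac1{\sqrt2}\mc S-\frac{\sqrt2-1}2\mc Z$, where $\mc S$ and $\mc Z$ are the channels of the phase gate and of $Z$. The absolute coefficients sum to $\sqrt2$. Padding every run to exactly $k$ gates and expanding reduces the claim to $k=0$.

Regard the $Z$ operators of the ancillas as already measured, and commute all Clifford gates to the end. Consider the next measured Pauli $Q$. If it anticommutes with a retained Pauli $Q'$, signed to have value $+1$, then its result is a fair coin. Its back-action is the Clifford unitary $(Q'\pm Q)/\sqrt2$, which we also move to the end. Otherwise $Q$ acts on the ancillas only by $Z$'s. It is then either already determined or equivalent to a new commuting Pauli on the input, which we retain. The POVM is thus a mixture of classically postprocessed Pauli trees, and the triangle inequality finishes the proof.
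\end{proof}

Let $V_\pi$ denote the operator that permutes the copies according to $\pi$.

\begin{lemma}\label{lem:key}
Let $\pi$ be a permutation of $t$ copies.

(a) If $\pi$ has a cycle of non-dyadic length, then $\st{V_\pi/d^t}\le1/d$.

(b) If $\pi$ has a cycle of length at least three, and $\{F\}$ uses $k$ $T$ gates and no feedforward, then $\sum_F|\tr(FV_\pi)|/d^t\le2^{k/2}/d$.
\end{lemma}

\begin{proof}
(a) Put $D=nt$. Fix a tree and follow it with fair coin flips to a leaf $\ket\varphi$. We must show that $\E|\bra\varphi V_\pi\ket\varphi|\le1/d$. Let $L_j$ be the label space after $j$ steps, let $L=L_D$, and let $g$ be the symplectic action of $\pi$ on labels.

An odd prime divides the length of some cycle. Let $\lambda\ne1$ be a root of unity of that order in an extension field of $\F$. We extend scalars to this field, which preserves dimensions, images and intersections. The eigenspaces $E_\pm=\ker(g-\lambda^{\pm1})$ have dimension at least $2n$, since they contain geometric progressions along the cycle.

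Call step $j$ \emph{critical} if it increases $\dim(L_j\cap E_+)$ or $\dim(L_j\cap E_-)$. This is decided before its result is known. Let $J$ be the number of critical steps and let $a_\pm=\dim(L\cap E_\pm)$. Each dimension grows by at most one per step, so $a_\pm\le J$.

\emph{One result of each critical step makes the overlap vanish.} At such a step there is an eigenvector in $L_j\setminus L_{j-1}$. It lies in $L_j\cap g^{-1}L_j$, and $g-1$ multiplies it by a nonzero scalar. Hence $(g-1)(L_j\cap g^{-1}L_j)\not\subseteq L_{j-1}$, and this also holds over $\F$. So there is a binary label $u$ with $u,gu\in L_j$ and exactly one of them in $L_{j-1}$.

Both $Q_u$ and $V_\pi Q_uV_\pi^\dagger$ have definite values after step $j$, and changing the result of that step flips exactly one of the two values. For one result they disagree. At every leaf below it, $\ket\varphi$ and $V_\pi\ket\varphi$ lie in opposite eigenspaces of $V_\pi Q_uV_\pi^\dagger$, so they are orthogonal. Doubling a stake at each critical step, and losing it on this result, is a fair game. Therefore
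\begin{equation}\label{eq:game}
\E\big[2^J\,\mb 1\{\bra\varphi V_\pi\ket\varphi\ne0\}\big]\le1 .
\end{equation}

\emph{Few critical steps imply a small overlap.} Let $I=L\cap g^{-1}L$ have dimension $D-r$. Expanding both projectors in Pauli operators gives $|\bra\varphi V_\pi\ket\varphi|^2\le2^{-r}$.

The map $g-\lambda$ restricted to $I$ has kernel of dimension $a_+$. Its image lies in $L=L^\perp$. The image is also orthogonal to $E_-$, because $[gu,u']=[u,g^{-1}u']=\lambda[u,u']$ for $u'\in E_-$. Hence
\begin{equation}
D-r-a_+\ \le\ \dim(L+E_-)^\perp\ \le\ D-2n+a_- .
\end{equation}
Thus $r\ge2n-2J$, and $|\bra\varphi V_\pi\ket\varphi|\le2^J/d$. Equation~\eqref{eq:game} now gives (a).

(b) The expansion of the $T$ gates introduces no feedforward, so we may take $k=0$. The measured Paulis form a fixed commuting group. After taking the ancilla expectation, only elements acting on the ancillas by $Z$'s remain, and their input parts commute. All effects $F$ are therefore diagonal in one stabilizer basis, with label space $L$.

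By Parseval's identity, the mean of $|\bra\varphi V_\pi\ket\varphi|^2$ over this basis is $\sum_{u\in L}|\tr(Q_uV_\pi)/d^t|^2$. The summand is the uniform distribution on the space $H$ of labels that sum to zero along every cycle. On three copies of a long cycle, $H$ contains $H_0=\{(u,u',u+u')\}$. The form on $H_0$ is $[u_1,u_2']+[u_1',u_2]$, which is nondegenerate. So $|L\cap H_0|\le d^2$, while $|H_0|=d^4$. The mean is thus $|L\cap H|/|H|\le|L\cap H_0|/|H_0|\le d^{-2}$, and the Cauchy--Schwarz inequality gives (b).
\end{proof}

\section{Hard states and a fixed number of replicas}\label{ap:fixed}

\subsection{Spectra with equal dyadic moments}

We use two classical inequalities \cite{BE}.

\begin{fact}\label{fact:poly}
On $[0,1]$, a real polynomial $f$ of degree at most $B$ obeys $\|f'\|_\infty\le2B^2\|f\|_\infty$ (Markov). The $L^2[0,1]$ distance from $z^{m-1}$ to the span of $\{z^{M-1}\}_{M\in\mc D}$ is $(2m-1)^{-1/2}\prod_{M\in\mc D}|m-M|/(m+M-1)$ (M\"untz--Sz\'asz).
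\end{fact}

Let $\gamma_m$ be the last expression with $\mc D$ the set of all dyadic $M\ne m$. It is positive because $\sum_j2^{-j}$ converges.

\begin{lemma}\label{lem:path}
Let $B\ge m\ge3$ and $r=4B^2$. There is a smooth path $p(\theta)$, $0\le\theta\le1$, of probability vectors of length $r$ with $\|\dot p\|_1\le1$, such that $P_M(p)=\sum_ip_i^M$ is constant for every dyadic $M\le B$ other than $m$, and
$P_m(p(1))-P_m(p(0))\ge\gamma_mr^{-m-1}$.
\end{lemma}

\begin{proof}
Let $\mc D$ be the set of these $M$; it contains $1$. Consider the box $|x_i-(i-\frac12)/r|\le1/(4r)$ in $\mathbb R^r$. For $x$ in the box, let $u(x)$ be the component of $(x_i^{m-1})_i$ orthogonal to all $(x_i^{M-1})_i$ with $M\in\mc D$. These vectors are independent because the $x_i$ are distinct, so $u$ is smooth.

We have $u_i=f(x_i)$ for some $f=z^{m-1}-\sum_{M\in\mc D}c_Mz^{M-1}$. Every point of $[0,1]$ is within $1/r$ of some $x_i$, so Fact~\ref{fact:poly} gives $\|u\|_2\ge\|f\|_\infty/2\ge\gamma_m/2$.

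Start at the centre of the box and solve $\dot x=u/(4r\|u\|_2)$. The solution stays in the box for $\theta\le1$. It conserves $\sum_ix_i^M$ for $M\in\mc D$, and it increases $\sum_ix_i^m$ at rate $m\|u\|_2/(4r)\ge m\gamma_m/(8r)$. Since $\sum_ix_i=r/2$, the path $p=2x/r$ has the stated properties.
\end{proof}

\subsection{Gaussian ensembles}

Let $\psi_1,\dots,\psi_r\in\mathbb C^d$ be independent circular complex Gaussian vectors with $\E\psi_i\psi_i^\dagger=\id/d$. Put $W_p=\sum_ip_i\psi_i\psi_i^\dagger$ and $Z=e^{N^2/2d}$. For $s\le N$ and $\chi\in[r]^s$, Wick's formula gives
\begin{equation}\label{eq:wick}
\E\bigotimes_{j=1}^s\psi_{\chi_j}\psi_{\chi_j}^\dagger=d^{-s}\sum_{\pi:\,\chi\circ\pi=\chi}V_\pi,
\qquad \E W_p^{\otimes s}=d^{-s}\sum_\pi p_\pi V_\pi ,
\end{equation}
where $p_\pi$ is the product of $P_{|c|}(p)$ over the cycles $c$ of $\pi$. Both traces lie between $1$ and $\prod_{i<s}(1+i/d)\le Z$.

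Let $\sigma_p$ be a state with spectrum $p$ and Haar-random eigenbasis. Then
\begin{equation}\label{eq:dom}
\E\sigma_p^{\otimes s}\succeq Z^{-1}\,\E W_p^{\otimes s}.
\end{equation}
Indeed, both averages are scalars on each Schur--Weyl block $\mu$. By the Frobenius formula, these scalars are $s_\mu(p)/s_\mu(1^d)$ and $d^{-s}s!\,s_\mu(p)/f_\mu$, where $s_\mu$ is the Schur polynomial and $f_\mu$ is the dimension of the symmetric-group representation. The hook-content formula \cite{Mac} gives $s_\mu(1^d)=(f_\mu/s!)\prod_{(i,j)\in\mu}(d+j-i)\le Zd^sf_\mu/s!$, which proves Eq.~\eqref{eq:dom}.

\begin{fact}[Bombieri's inequality \cite{BBEM}]\label{fact:bom}
Homogeneous polynomials $f,h$ in independent circular complex Gaussian variables satisfy $\E|fh|^2\ge\E|f|^2\,\E|h|^2$.
\end{fact}

For $F\succeq0$, the quantities $\tr(F\bigotimes_j\psi_{\chi_j}\psi_{\chi_j}^\dagger)$ and $\tr(FW_p^{\otimes s})$ are sums of such $|f|^2$. The mean of a product of them is therefore at least the product of the means. One-sided bounds of this kind are the basis of Refs.~\cite{CCHL,YLD}.

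\subsection{Proof of Theorem~\ref{th:fixed}}

Let $p$ and $p'$ be the endpoints in Lemma~\ref{lem:path} with $B=\max\{m,t\}$, and let $\epsilon_0$ be a third of their gap in $P_m$. If $m$ is non-dyadic, then $p_\pi=p_\pi'$ unless $\pi$ has a non-dyadic cycle. For any $m\ge3$, they agree unless $\pi$ has a cycle of length at least three. In either case of the theorem, Lemmas~\ref{lem:normal} and~\ref{lem:key} show that the POVM of one round obeys
\begin{equation}\label{eq:round}
\sum_F\min\big\{\tr(F\,\E W_p^{\otimes t}),\ \tr(F\,\E W_{p'}^{\otimes t})\big\}\ \ge\ 1-\eta,\qquad \eta=\frac{t!\,2^{k/2}}{2d}.
\end{equation}
We may assume $\eta\le1$.

Consider a record of $M=N/t$ rounds, with effects $F_1,\dots,F_M$. By Eq.~\eqref{eq:dom} and Fact~\ref{fact:bom}, its average probability under $\sigma_p$ is at least $Z^{-1}\prod_j\tr(F_j\,\E W_p^{\otimes t})$, and likewise for $p'$. Apply Eq.~\eqref{eq:round} from the last round to the first. The two record distributions then overlap in mass at least $Z^{-1}(1-\eta)^M$, so their total variation distance is at most $N^2/(2d)+M\eta$. A successful estimator makes this distance at least $1/3$, which gives the bound. \qed

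\section{Unlimited quantum memory}\label{ap:memory}

Let $\mu_\kappa$ be the distribution of a random set that contains each element independently with probability $\kappa$. We use the theorem of Park and Pham in the following form.

\begin{fact}[Ref.~\cite{PP}]\label{fact:pp}
There is a universal $K_0\ge1$ with the following property. Let $\mc F$ be an increasing family of subsets of a set of size at most $N$, where $N\ge2$, and suppose $\mu_\kappa(\mc F)\le1/2$. Then there is a family $\mc G$ such that every member of $\mc F$ contains a member of $\mc G$, and $\sum_{G\in\mc G}[\kappa/(K_0\log N)]^{|G|}\le1/2$.
\end{fact}

Set
\begin{equation}
B=\Big\lfloor\frac n{4\log N}\Big\rfloor,\qquad a=\frac1{K_0n^4},\qquad\kappa=2aB .
\end{equation}
We may assume $B\ge\max\{5,m\}$, since otherwise the right side of Eq.~\eqref{eq:main} is negative for large $n$. Then $N^{4B}\le d$, $Z\le2$ and $Z-1\le N^2/d$.

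\subsection{Isolated sets of copies}

Let $L$ be a space of commuting Pauli labels on $N$ copies. For $R\subseteq[N]$, let $L^R$ be the subspace supported in $R$. A set $A\subseteq R$ is \emph{isolated in $R$} if the restrictions to $A$ of the elements of $L^R$ all commute. The set $R$ is \emph{good} if each of its elements lies in an isolated set of size at most $B$.

If $A$ is isolated in $R$ and $R'\subseteq R$, then $A\cap R'$ is isolated in $R'$. Hence subsets of good sets are good. Shrinking $L$ also preserves isolation.

\begin{lemma}\label{lem:isolate}
For every $L$, a set $R\sim\mu_\kappa$ fails to be good with probability at most $Nn^{-B}$.
\end{lemma}

\begin{proof}
For $1\le|A|\le B$, let $\mc F_A$ be the increasing family of sets $Y\subseteq[N]\setminus A$ such that $A$ is not isolated in $A\cup Y$. Each such $Y$ supplies two elements of $L^{A\cup Y}$ whose restrictions to $A$ anticommute. Elements supplied by disjoint sets overlap only in $A$, so their restrictions commute. The copies in $A$ hold at most $nB$ mutually commuting anticommuting pairs. Therefore $\mc F_A$ has at most $nB$ pairwise disjoint members.

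Splitting $[N]\setminus A$ at random into $2nB$ parts shows that $\mu_{1/(2nB)}(\mc F_A)\le1/2$. Fact~\ref{fact:pp} gives a family $\mc G_A$, necessarily of nonempty sets, with
\begin{equation}
\sum_{G\in\mc G_A}q^{|G|}\le\frac12,\qquad q=\frac1{2K_0nB\log N}.
\end{equation}
Our parameters satisfy $\kappa/q\le1/n$.

Suppose that $j\in R$ lies in no isolated set of size at most $B$, and start from $A=\{j\}$. While $|A|\le B$, the set $R\setminus A$ belongs to $\mc F_A$, so it contains some $G\in\mc G_A$; add this $G$ to $A$. This produces disjoint sets $G_1,\dots,G_s\subseteq R$ of total size at least $B$. For fixed $j$ and $s$, the sum of $\prod_iq^{|G_i|}$ over all possible sequences is at most $2^{-s}$. A union bound gives a probability of at most $N(\kappa/q)^B\sum_{s\ge1}2^{-s}\le Nn^{-B}$.
\end{proof}

\subsection{Factorization across an isolated set}

Fix a Pauli tree on the $N$ copies and a colouring $\chi\in[r]^N$. Isolation and goodness at a node $v$ refer to $L_v$. Let $H_R$ be the group of colour-preserving permutations supported in $R$, and let $H_{R,A}$ be the subgroup that maps $A$ to itself. Define
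\begin{equation}
\Omega_R^\chi=d^{-N}\sum_{\pi\in H_R}V_\pi,\qquad\Omega_{R,A}^\chi=d^{-N}\sum_{\pi\in H_{R,A}}V_\pi .
\end{equation}
Both operators are maximally mixed outside $R$ and have trace in $[1,Z]$. On $R$, the first is the Gaussian average in Eq.~\eqref{eq:wick}. The second is the product of the separate averages on $A$ and $R\setminus A$. We omit $\chi$ while it is fixed.

\begin{lemma}\label{lem:factor}
Fix $A\subseteq R$, and let $\mc N$ be the set of nodes of a given depth at which $A$ is isolated in $R$.

(a) For $v\in\mc N$, the numbers $e_v(R,A)=\tr[\Pi_v(\Omega_R-\Omega_{R,A})]$ are nonnegative, and their sum is at most $Z-1$.

(b) If $\pi$ permutes $A$ and has a non-dyadic cycle, and $\omega\succeq0$ acts on $R\setminus A$, then
\begin{equation}
\sum_{v\in\mc N}\Big|\tr\Big[\Pi_v\Big(\frac{V_\pi}{d^{|A|}}\otimes\omega\otimes\frac{\id}{d^{N-|R|}}\Big)\Big]\Big|\le\frac{\tr\omega}d .
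\end{equation}
\end{lemma}

\begin{proof}
Stop the tree at the given depth, or earlier just before a measurement that would destroy the isolation of $A$. This is possible because siblings have the same label space. The stopping nodes form a complete measurement, they include $\mc N$, and $A$ is isolated at all of them.

When the copies outside $R$ are maximally mixed, a node $v$ has the effect $2^{\dim L_v^R-\dim L_v}\Pi_v^R$ on $R$. Here $\Pi_v^R$ projects onto the observed values of the Paulis in $L_v^R$. The following procedure has the same effects. If a step does not enlarge $L^R$, toss a fair coin. Otherwise choose a new element of $L^R$, measure its factors on $A$ and on $R\setminus A$ separately, and infer the result from their product. By isolation, all factors on $A$ along a path commute, and hence so do those on $R\setminus A$.

Each effect is thus a nonnegative combination of product projectors. Fact~\ref{fact:bom} gives $e_v(R,A)\ge0$ at every stopping node, and the sum over these nodes is $\tr\Omega_R-\tr\Omega_{R,A}\le Z-1$. This proves (a).

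For (b), put $R\setminus A$ in the state $\omega/\tr\omega$. The measurements there only generate classical bits, whose distribution is determined by the earlier record. The procedure is then a stabilizer measurement of $A$, and Lemmas~\ref{lem:normal} and~\ref{lem:key}(a) apply.
\end{proof}

Let $e_v(R)$ be the sum of $e_v(R,A)$ over all sets $A$ that are isolated in $R$ at $v$ and have $1\le|A|\le B$. There are at most $N^B$ candidates for $A$, so at each depth
\begin{equation}\label{eq:err}
\sum_ve_v(R)\le N^{B+2}/d .
\end{equation}

\subsection{Goodness under adaptive measurements}

Lemma~\ref{lem:isolate} assumes that $L$ is independent of $R$, whereas an adaptive protocol may learn about $R$. The next lemma shows that it cannot learn enough. Put $\xi_v(R)=\mu_a(R)\tr(\Pi_v\Omega_R)$.

\begin{lemma}\label{lem:adaptive}
For every tree and every colouring, the sum of $\xi_v(R)$ over leaves $v$ and sets $R$ that are not good at $v$ is at most $\beta=2N^3n^{-B}+N^{B+5}/d$.
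\end{lemma}

\begin{proof}
Let $R$ be good at a node $v$, let $j\in R$, and choose an isolated set $A\ni j$ with $|A|\le B$. The sum of $V_\pi$ over a group is its order times the projector onto its invariant vectors. The subgroup of $H_{R,A}$ that fixes $j$ has index at most $B$, so $\Omega_{R,A}\preceq B\,\Omega_{R\setminus j,A\setminus j}$. Applying Lemma~\ref{lem:factor}(a) to $R$ and to $R\setminus j$ gives
\begin{equation}
\tr(\Pi_v\Omega_R)\le B\tr(\Pi_v\Omega_{R\setminus j})+e_v(R).
\end{equation}
Let $\xi_v'$ be $\xi_v$ restricted to the sets that are good at $v$. Subsets of good sets are good, and $aB/(1-a)\le\kappa$. Hence, for all $R$ and all $j\in R$,
\begin{equation}\label{eq:ratio}
\xi_v'(R)\le\kappa\,\xi_v'(R\setminus j)+\mu_a(R)e_v(R).
\end{equation}

For an internal node $v$, let $\mc E_v$ be the increasing family of sets that are not good at its children. Let $f_j(R)$ be the probability that $R$ lies in $\mc E_v$ after the memberships of $1,\dots,j$ are redrawn according to $\mu_\kappa$. Each $f_j$ is increasing, with values in $[0,1]$. By Eq.~\eqref{eq:ratio},
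\begin{align}
\sum_R\xi_v'(R)\,[f_{j-1}(R)-f_j(R)]
&=\sum_{R\ni j}\big[(1-\kappa)\xi_v'(R)-\kappa\xi_v'(R\setminus j)\big]\big[f_{j-1}(R)-f_{j-1}(R\setminus j)\big]\nonumber\\
&\le\sum_R\mu_a(R)e_v(R).
\end{align}
Now $f_0$ is the indicator of $\mc E_v$, and $f_N\le Nn^{-B}$ by Lemma~\ref{lem:isolate}. Summing over $j$ gives
\begin{equation}\label{eq:first}
\xi_v'(\mc E_v)\le Nn^{-B}\sum_R\xi_v(R)+N\sum_R\mu_a(R)e_v(R).
\end{equation}

Every set is good at the root. Grouping by the last node at which $R$ is good, the sum in the lemma equals $\sum_v\xi_v'(\mc E_v)$ over internal nodes. By Eqs.~\eqref{eq:err} and~\eqref{eq:first}, each depth contributes at most $2Nn^{-B}+N^{B+3}/d$. There are $nN\le N^2$ depths.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Take the path $p(\theta)$ of Lemma~\ref{lem:path} and the random states $\rho_\theta=(1-a)\id/d+a\sigma_{p(\theta)}$. The binomial expansion gives $0\le\tr\rho_\theta^m-a^mP_m(p(\theta))\le1/d$. The two endpoints therefore differ in $P_m$ by $\Omega(n^{-6m-2})$, which exceeds $2n^{-7m}$ for large $n$. The protocol distinguishes them, so Lemma~\ref{lem:normal} gives
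\begin{equation}\label{eq:need}
2^{k/2}\,\st{\E\rho_1^{\otimes N}-\E\rho_0^{\otimes N}}\ge2/3 .
\end{equation}

Let $\Omega(\theta)$ be the average of $\Omega_R^\chi$ over $R\sim\mu_a$ and $\chi\sim p(\theta)^{\otimes N}$. By Eq.~\eqref{eq:dom}, the operator $\E\rho_\theta^{\otimes N}-Z^{-1}\Omega(\theta)$ is positive, and its trace is at most $N^2/(2d)$. We compare the endpoints by differentiating along the path, an idea used for single-copy measurements in Ref.~\cite{Liu26}. Since $\sum_i\dot p_i=0$,
\begin{equation}
\dot\Omega=\sum_R\mu_a(R)\sum_{j\in R}\sum_\chi w_j(\chi)\,\Omega_R^\chi,\qquad
w_j(\chi)=\dot p_{\chi_j}\prod_{i\ne j}p_{\chi_i},\qquad\sum_\chi|w_j(\chi)|\le1 .
\end{equation}
Fix a tree. We bound $\sum_v|\tr(\Pi_v\dot\Omega)|$, summed over its leaves, in three steps.

First, the pairs $(v,R)$ with $R$ not good at $v$ contribute at most $N\beta$, by Lemma~\ref{lem:adaptive}.

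Second, for each remaining triple $(v,R,j)$ choose an isolated set $A\ni j$ with $|A|\le B$. This choice does not involve $\chi$. By Eq.~\eqref{eq:err}, replacing $\Omega_R^\chi$ with $\Omega_{R,A}^\chi$ changes the total by at most $N^{B+3}/d$.

Third, summing over colourings gives
\begin{equation}
\sum_\chi w_j(\chi)\,\Omega_{R,A}^\chi=\Big(\sum_{\pi}c_\pi\frac{V_\pi}{d^{|A|}}\Big)\otimes\E W_p^{\otimes|R\setminus A|}\otimes\frac{\id}{d^{N-|R|}},
\end{equation}
where $\pi$ runs over the permutations of $A$. If the cycle of $\pi$ through $j$ has length $\ell$, then $c_\pi$ is $\sum_i\dot p_ip_i^{\ell-1}=\dot P_\ell/\ell$ times the moments belonging to the other cycles. Thus $|c_\pi|\le1$, and $c_\pi=0$ when $\ell$ is dyadic. Lemma~\ref{lem:factor}(b) applies to every surviving term. Summing over all $j$, $A$ and $\pi$ gives at most $N\cdot N^B\cdot B!\cdot Z/d\le2N^{2B+1}/d$.

Integrating over $\theta$, and using $B\ge5$ and $N^{4B}\le d$, we obtain
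\begin{equation}
\st{\E\rho_1^{\otimes N}-\E\rho_0^{\otimes N}}\le2N^4n^{-B}+\frac{N^2+N^{B+6}+N^{B+3}+2N^{2B+1}}d\le3N^4n^{-B}.
\end{equation}
Together with Eq.~\eqref{eq:need}, this gives $k\ge2B\log n-8\log N-5$. Equation~\eqref{eq:main} follows from $B\ge n/(4\log N)-1$ and $N\ge n\ge32$. \qed

\section{A stabilizer estimator for every moment}\label{ap:match}

\begin{proof}[Proof of Proposition~\ref{prop:match}]
Write $m=\ell+\ell'$ with $\ell,\ell'\le\lceil m/2\rceil$, and let $C$ shift the $n$ bits of a string cyclically. The map $(x_1,\dots,x_\ell)\mapsto(x_2,\dots,x_\ell,C^{-1}x_1)$ is a single cycle on $n\ell$ qubits. The Toffoli-free version of Theorem~\ref{th:upper} therefore applies to it with $w\le2^{\tau(1,n\ell)}\le2n\ell$.

Draw a uniformly random Clifford unitary $U$, and run this circuit on $\ell$ copies of $\sigma=U\rho U^\dagger$ with the control in $\ket+$. Measure the control in the $X$ or $Y$ basis according to a fair bit $c$, and let $\mb b$ be the result of the last register. Put $z=2i^c(-1)^{b_c}w$, so that $|z|\le z_0=4nm$. As in Eq.~\eqref{eq:hybrid},
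\begin{equation}
\E[z\,\mb 1\{\mb b=x\}\,|\,U]=\alpha_\ell(x):=\bra{Cx}\sigma^\ell\ket x .
\end{equation}
Collect $K$ samples $(z_j,\mb b_j)$, and $K$ samples $(z_j',\mb b_j')$ for $\ell'$ with the same $U$. Define
\begin{equation}
\widehat Y=\frac d{K^2}\sum_{j,j'}z_j\overline{z'_{j'}}\,\mb 1\{\mb b_j=\mb b'_{j'}\ne C\mb b_j\},\qquad
Y=\E[\widehat Y|U]=d\sum_{x\ne Cx}\alpha_\ell(x)\overline{\alpha_{\ell'}(x)} .
\end{equation}
There are $d-2$ strings with $x\ne Cx$, and the Clifford group is a 2-design. Hence
\begin{equation}
\E Y=\frac{d(d-2)}{d^2-1}\Big(P_m-\frac{P_\ell P_{\ell'}}d\Big)=P_m+\mc O(1/d).
\end{equation}

We next bound the fluctuation over $U$. Let $\Lambda=d\sum_x\sigma_{xx}^2\ge1$. Since $0\preceq\sigma^\ell\preceq\sigma$, we have $|\alpha_\ell(x)|^2\le\sigma_{xx}\sigma_{Cx,Cx}$. Thus $d\|\alpha_\ell\|_2^2\le\Lambda$, likewise for $\ell'$, and $|Y|\le\Lambda$.

Moreover, $\Lambda=\sum_{u\in L}\tr(Q_u\rho)^2$ for a uniformly random maximal commuting label space $L$. A given nonzero label lies in $L$ with probability $1/(d+1)$, and two distinct ones do with probability at most $2/[(d+1)(d+2)]$. Using $\sum_u\tr(Q_u\rho)^2\le d$, we get $\E\Lambda\le2$ and $\E\Lambda^2\le6$.

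Finally, we bound the shot noise. By the property recorded at the end of Appendix~\ref{ap:alg}, the distribution of $\mb y$ has squared $2$-norm at most $(\Lambda/d)^\ell$. By Cauchy--Schwarz, the distribution $\mu$ of $\mb b$ obeys $\|\mu\|_2^2\le\Lambda^\ell/d$, and similarly for the distribution $\mu'$ of $\mb b'$. Only pairs of terms that share an index contribute to the variance, so
\begin{align}
\mathrm{Var}(\widehat Y|U)&\le\frac{d^2z_0^4}{K^2}\sum_x\mu(x)\mu'(x)+\frac{d^2z_0^2}K\sum_x\big[\mu(x)|\alpha_{\ell'}(x)|^2+\mu'(x)|\alpha_\ell(x)|^2\big]\nonumber\\
&\le\Lambda^m\Big(\frac{dz_0^4}{K^2}+\frac{2\sqrt d\,z_0^2}K\Big).
\end{align}

Now average over $M=\lceil600/\epsilon^2\rceil$ independent unitaries. By Chebyshev's inequality, the average of the $Y$'s is within $\epsilon/3$ of $\E Y$ with probability at least $0.9$. By Markov's inequality, all the unitaries have $\Lambda\le20M$ with probability at least $0.9$. On that event, $K=\mc O_{m,\epsilon}(n^2\sqrt d)$ makes the shot noise at most $\epsilon/3$ with probability at least $0.9$. For large $n$ the bias is below $\epsilon/3$, so the real part of the average of the $\widehat Y$'s is the required estimate.
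\end{proof}

\end{document}
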